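# Weakness That Proves Itself: The Tyranny of the Weak in Repeated Games with Trembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-person games, finitely repeated or with a common discount factor, in which one player is known to be limited to automata with $m$ states. Her opponent is unrestricted, his hand trembles, and some feasible payoff exceeds his minmax level. For large $m$ we construct an automaton whose play, with high probability and whatever he does, proves its identity within $m(\log m)^c$ stages, for a constant $c$. Consequently, if the horizon is at least of this order, every sequential equilibrium gives the weak player almost the best payoff compatible with his individual rationality. No connectedness is assumed. The conclusion can fail when the game lasts at most $m$ stages. For random automata it holds, with the mixed minmax level, in every Nash equilibrium, provided that our automaton has a small prior probability $\mu$ and the horizon is at least $m(\log(m/\mu))^c$.

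## 1. INTRODUCTION

Finite automata were used by Neyman (1985) and Rubinstein (1986) to find out how bounded rationality changes the outcomes of a repeated game. Gilboa and Samet (1989) showed that a *difference* in rationality may select an outcome, and that it selects in favor of the weaker player. If she is restricted to connected automata, an unrestricted opponent has a dominant strategy, which learns her machine and replies to it optimally. She can therefore blackmail him and take almost the whole surplus.

This "tyranny of the weak" rests on three assumptions: automata that never forgive are excluded, any finite number of stages is free of cost, and the opponent plays a dominant strategy. Together they make him willing to find out what he faces. The standard model has none of them. It merely bounds the number of states, and its horizon is finite or discounted. There the opponent has good reasons not to investigate, and for Nash equilibria of the finitely repeated game Neyman and Okada (2000) obtain a folk theorem.

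In this paper we show that the tyranny holds in the standard model, provided that the opponent is sequentially rational and his hand trembles. He need not want to learn her machine, because she can *prove* it to him. Her automaton displays $m$ different states, and thereby shows that none is left over for a concession or a trap.

Consider, for example, the prisoner's dilemma, repeated $T$ times:

| | Cooperate | Defect |
|---|---|---|
| **Cooperate** | (3, 3) | (0, 4) |
| **Defect** | (4, 0) | (1, 1) |

Let the column player tremble with a small probability, and let the row player be limited to $m$ states. If $m\ge T$, constant defection is an equilibrium outcome. But if $m$ is large and $m(\log m)^c\le T$, then in *every* sequential equilibrium she receives about $11/3$ and he receives about $1$. No commitment types are involved, and she announces nothing.

The main difficulty is that the opponent controls most of her inputs and may try not to be convinced. A long cycle of actions need not prove anything, since a smaller machine might be taking its cues from his moves. We therefore let the automaton answer questions about single binary digits of a counter. A question has length $O(\log\log m)$, so trembles alone ask every question often.

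Several ingredients have precedents. Using up the states of an automaton is the device of Neyman (1985, 1998) and of Papadimitriou and Yannakakis (1994), where it supports particular equilibria. Here it eliminates all equilibria unfavorable to the weak player. That a bound on the number of states makes a machine verifiable goes back to Moore (1956) and Hennie (1964); see Yannakakis and Lee (1995), and Perito and Tsudik (2010) for a related idea in computer security. There the tester chooses the inputs in order to verify. Freund *et al.* (1997) study passive learning of typical automata from random inputs. Our blackmail scheme is a review strategy in the manner of Radner (1985).

Our last result allows random behavior and random transitions, the class proposed at the end of Gilboa and Samet's paper. (For undiscounted learning against connected machines of this kind, see Even-Dar *et al.* (2005).) It is a reputation theorem for equally patient players. The reputation bounds of Celentani *et al.* (1996), Aoyagi (1996), and Evans and Thomas (1997) require the reputation builder to be much more patient than her opponent. With equal patience such bounds fail in general (Cripps and Thomas, 1997; Chan, 2000), and the positive results we know concern special classes of games (Aumann and Sorin, 1989; Cripps *et al.*, 2005; Atakan and Ekmekci, 2012, 2015). Ekmekci and Wilson (2007) bound the memory of the uninformed player. We bound that of the informed player, and obtain the full bound in every game in which the opponent can be given more than his minmax payoff.

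Section 2 presents the model and the results, and Section 3 proves them. Section 4 discusses extensions and limitations.

## 2. FRAMEWORK AND RESULTS

Player 1 ("she") is the automaton player, and Player 2 ("he") is the rational player. The *stage game* consists of finite action sets $A$ and $B$, each with at least two elements, and payoffs $u_1,u_2:A\times B\to[0,1]$, extended bilinearly to lotteries.

Fix *tremble probabilities* $0<p<1/|B|$ and $0\le p'<1/|A|$. The lotteries available to the players are

$$X=\{x\in\Delta(A):x(a)\ge p'\text{ for all }a\},\qquad Y=\{y\in\Delta(B):y(b)\ge p\text{ for all }b\}.$$

Let $[a]$ be the vertex of $X$ that gives probability $p'$ to each action other than $a$, and define $[b]\in Y$ similarly. At each stage the two actions are drawn independently and observed by both players. A *strategy* $\sigma$ of Player 2 maps histories of realized action pairs into $Y$. We write $a_t,b_t$ for the actions at stage $t$, and $y_t$ for his lottery. A *word* is a finite sequence of elements of $B$.

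The payoffs in the repeated game are

$$\pi_i=\mathbb E\sum_{t\ge1}\omega_tu_i(a_t,b_t),\qquad\text{where }\ \omega_1\ge\omega_2\ge\dots\ge0,\quad\sum_t\omega_t=1.$$

The *horizon* is $T=1/\omega_1$. This covers the $T$-stage game, and the $\delta$-discounted game with $T=1/(1-\delta)$.

Before play, Player 1 secretly chooses an automaton with $m$ states, possibly by a lottery. Smaller automata are included by adding unreachable states. We consider two models.

In the *deterministic model*, $p'=0$. An automaton consists of a set $Q$ of $m$ states, an initial state, a behavior function $\lambda:Q\to A$, and a transition function $(q,b)\mapsto qb$. We write $q\mathbf b$ for the state reached from $q$ by the word $\mathbf b$. Here we put

$$v_2=\min_{a\in A}\max_{y\in Y}u_2(a,y).$$

In the *random model*, $p'$ may be positive. The initial state may be random, the behavior function takes values in $X$, and the next state is drawn from a distribution depending on the current state and both realized actions. Here we put

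$$v_2=\min_{x\in X}\max_{y\in Y}u_2(x,y).$$

In both models let $C$ be the convex hull of $\{(u_1(x,y),u_2(x,y)):x\in X,\ y\in Y\}$. The tyrant's payoff is

$$w_1=\max\{z_1:(z_1,z_2)\in C,\ z_2\ge v_2\}.$$

As in Gilboa and Samet's Theorem B, we shall assume that

$$z_2>v_2\quad\text{for some }(z_1,z_2)\in C.\tag{$*$}$$

The constants $c,m_0,\mu_0$ below depend only on the stage game, $p$, $p'$, and $\varepsilon$.

We begin with the deterministic model. An automaton is *consistent* with a history if, when fed his actions, it produces hers. A history *certifies* $\alpha$ if $\alpha$ is consistent with it and every consistent $m$-state automaton has the same continuation strategy as $\alpha$.

A strategy $\sigma$ is *sequentially rational* if, after each history with which some $m$-state automaton is consistent, it is a best reply to some distribution over such automata. No other restriction is placed on beliefs.

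**THEOREM A.** *Consider the deterministic model and assume* $(*)$. *For every $\varepsilon>0$ there are $c$ and $m_0$ such that, for every $m\ge m_0$, some $m$-state automaton $\alpha$ has the following properties.*

(i) *Against any strategy, the history of the first $\lfloor m(\log m)^c\rfloor$ stages certifies $\alpha$ with probability at least $1-1/m$.*

(ii) *If $T\ge m(\log m)^c$, then $\pi_1(\alpha,\sigma)\ge w_1-\varepsilon$ for every sequentially rational $\sigma$.*

An *equilibrium* is a Nash equilibrium, possibly mixed, in which Player 2's strategy is sequentially rational. Sequential equilibria qualify. Equilibria exist: force each automaton to have positive probability, take a Nash equilibrium, and pass to a limit as these lower bounds vanish.

**THEOREM B.** *Consider the deterministic model and assume* $(*)$. *For every $\varepsilon>0$ there are $c$ and $m_0$ such that, if $m\ge m_0$ and $T\ge m(\log m)^c$, every equilibrium satisfies*

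$$|\pi_1-w_1|\le\varepsilon\qquad\text{and}\qquad\pi_2\ge v_2-\varepsilon.$$

Thus, when the maximum defining $w_1$ is attained at a single point, the set of equilibrium payoffs shrinks to that point. The next result shows that, in general, the condition on the horizon is tight up to the logarithmic factor, and that the trembles are needed.

**THEOREM C.** *Consider the deterministic model.*

(i) *Let $a\in A$ and $y\in Y$ be best replies to each other in the stage game. There is a sequentially rational strategy against which no $m$-state automaton obtains more than $u_1(a,y)+\sum_{t>m}\omega_t$. In the $T$-stage game with $m\ge T$, repetition of $(a,y)$ is an equilibrium outcome.*

(ii) *Suppose instead that $p=0$, that $b$ is a best reply to every action, and that $a$ is a best reply to $b$. Then repetition of $(a,b)$ is an equilibrium outcome for every $m$ and every horizon.*

In the discounted game, the error term in (i) is at most $e^{-m/T}$.

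In the random model no history is a proof, since a coin-tossing automaton might have produced it. A very small prior probability can take the place of the certificate.

**THEOREM D.** *Consider the random model and assume* $(*)$. *For every $\varepsilon>0$ there are $c$, $m_0$, and $\mu_0>0$ such that, for every $m\ge m_0$, some $m$-state automaton $\alpha$ has the following properties whenever $0<\mu\le1$ and $T\ge m(\log(m/\mu))^c$.*

(i) *If $\sigma$ is a best reply to a distribution over $m$-state automata that gives $\alpha$ probability at least $\mu$, then $\pi_1(\alpha,\sigma)\ge w_1-\varepsilon$.*

(ii) *Suppose that with probability at most $\mu_0$ her choice is replaced by an exogenously drawn $m$-state automaton, and that the overall probability of its being replaced by $\alpha$ is at least $\mu$. Then in every Nash equilibrium her payoff, conditional on no replacement, is within $\varepsilon$ of $w_1$.*

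## 3. PROOFS OF THE THEOREMS

Throughout, $m$ is sufficiently large, and the constants in $O(\cdot)$ depend only on the stage game, $p$, $p'$, and $\varepsilon$. We use two standard facts.

*Summation by parts.* If all partial sums of a bounded sequence $(f_t)_{t\ge t'}$ are at least $-H$, where $H\ge0$, then $\sum_{t\ge t'}\omega_tf_t\ge-H/T$.

*Azuma's inequality.* Let $(\mathcal G_k)$ be a filtration and let $U_k\in[-1,1]$ be $\mathcal G_{k+1}$-measurable. Then $\sum_{k\le R}U_k$ is within $\rho R$ of $\sum_{k\le R}\mathbb E[U_k\mid\mathcal G_k]$, except with probability at most $2e^{-\rho^2R/2}$.

### 3.1. *The Automaton*

One construction serves both models. Let $x^*$ attain the minimum defining $v_2$. By $(*)$ there is a sequence of action pairs $(\bar a_i,\bar b_i)_{i\le N}$ such that the average payoff $(z_1,z_2)$ of the pairs $([\bar a_i],[\bar b_i])$ satisfies

$$z_1\ge w_1-\varepsilon/4,\qquad\gamma:=z_2-v_2>0.$$

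Put $\eta=(|B|-1)p$ and $c_0=4+3/p$. By repeating the sequence, we may take $N$ so large that

$$\varepsilon':=\frac{c_0+3+\sqrt N/\gamma}{N}\le\frac{\gamma\varepsilon}{36}.$$

Fix distinct actions $a^0,a^1\in A$ and distinct actions $0,1\in B$. Let $\ell=\lceil\log_2\log_2m\rceil$, so that each nonnegative integer below $m$ can be written with $2^\ell$ binary digits.

The automaton $\alpha$ runs cyclically through *rounds* $j=0,\dots,n-1$, where $n$ is specified below. It starts at the beginning of round $0$. Round $j$ has five phases.

1. *Question.* She plays $[a^0]$ and reads up to $\ell$ pairs of his actions. If the first action of a pair is not $1$, the phase ends at once. The second action is read as a bit, according to whether it equals $1$. If $\ell$ pairs are completed, their bits specify one binary digit of $j$. She then answers in two stages, ignoring his actions: she plays $[a^0],[a^1]$ if that digit is zero, and $[a^1],[a^0]$ otherwise.

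2. *Offer.* She plays $[\bar a_1],\dots,[\bar a_N]$, and counts the number $F$ of stages $i$ at which his action is not $\bar b_i$.

3. *Punishment.* She plays $x^*$ for $J$ stages. Here $J$ equals $2\lceil(F-\eta N)^+/\gamma\rceil$, plus one if his last action in the offer was $1$.

4. *Bell.* She plays $[a^1]$ once.

5. *Gate.* She plays $[a^0]$. She stays at the gate if he plays $1$, and otherwise begins the next round.

Some rounds will also begin with one *idle stage*, at which she plays $[a^0]$ and ignores his action. In any round, the number of stages before the gate is at most

$$L=2\ell+N+2\lceil N/\gamma\rceil+5.$$

We now define the states. Before the gate, a round is described by a finite tree whose nodes are the words played since the round began. Identify two nodes if, for every continuation, they produce the same lotteries and reach the gate after the same number of stages. The resulting classes, together with the gate, are the states of the round. There are at most $|B|^L$ of them.

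Let $k_j\ge2$ be the number of states of round $j$ without an idle stage. An idle stage adds exactly one state, since its longest path to the gate is longer than that of any other state. Take the largest $n$ with $k_0+\dots+k_{n-1}\le m$, and let $r$ be the difference between the two sides. Then $r<|B|^L\le n\le m/2$. Give an idle stage to the first $r$ rounds. Now $\alpha$ has exactly $m$ states. Denote its state set by $Q$ and its behavior function by $\lambda$.

Put

$$K=\lceil(|B|/p)^{3L+3}\rceil.$$

Then $(\log m)^2\le K\le(\log m)^{O(1)}$, and $n>K$. A round has at most $K$ states, and there are at most $K$ words of length at most $2L+2$. Moreover, *whatever the past and whatever his strategy, any given word of length at most $3L+3$ is played next with probability at least $1/K$.*

Call a word *short* if its length is at most $2L+1$. Let $q_t$ be the state of $\alpha$ after reading $b_1,\dots,b_{t-1}$. It is defined whichever machine is actually playing. A *lap* is a passage of $(q_t)$ through all $n$ rounds.

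**LEMMA 1.** (i) *For any distinct $q,q'\in Q$ there is a short word $\mathbf b$ such that $\lambda(q\mathbf b)$ and $\lambda(q'\mathbf b)$ are distinct vertices of $X$.*

(ii) *For any machine, any strategy, and any integer $R\ge1$, the first $R+1$ laps end within $mKR$ stages with probability at least $1-e^{-R}$.*

*Proof.* (i) Suppose first that some input sequence brings $q$ and $q'$ to their gates at different times. Follow it until one of them arrives, and continue with $1$'s. The first stays at its gate, playing $[a^0]$, while the second reaches its bell and plays $[a^1]$. This takes at most $L$ inputs.

Next let $q,q'$ belong to the same round and always arrive together. By the definition of the states, their lotteries differ after some word $\mathbf b$, before the gate. Suppose one of these lotteries, say $\lambda(q\mathbf b)$, is not a vertex. Then $q\mathbf b$ is in the punishment phase, so its time to the gate is independent of the inputs and at least two. The same must hold for $q'\mathbf b$. Before the punishment phase, however, the time to the gate does depend on the inputs, because the last input of the offer determines the parity of $J$. Hence $q'\mathbf b$ is in the punishment phase too, and both lotteries equal $x^*$, a contradiction.

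Finally, let $q,q'$ belong to different rounds. The word $1^L0$ brings them to the beginnings of two different rounds. If exactly one of these has an idle stage, the constant input $0$ gives different arrival times, and the first case applies. Otherwise, ask for a digit at which the two round numbers differ.

(ii) These laps contain at most $mR$ rounds. If they are unfinished after $mKR$ stages, then fewer than $mR$ of the first $mR(K-L)$ stages spent at gates are exits. Each such stage is an exit with conditional probability at least $p$. Apply Azuma's inequality with $\rho=p/2$. ∎

The second lemma says that Player 1 does well unless Player 2 makes costly mistakes.

**LEMMA 2.** *There are $g\in[0,1]$ and $h:Q\to[-K,K]$ such that the loss*

$$\Gamma(q,y)=g+h(q)-u_2(\lambda(q),y)-\sum_by(b)h(qb)$$

*satisfies $\min_{y\in Y}\Gamma(q,y)=0$ for all $q$. Moreover, for every $\sigma$,*

$$\pi_1(\alpha,\sigma)\ge w_1-\frac\varepsilon2-\frac4\gamma\,\mathbb E\sum_t\omega_t\Gamma(q_t,y_t)-O(K/T).\tag{1}$$

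*Proof.* For $g\in[0,1]$, let $V_g(q)$ be the largest expected sum of $u_2-g$ from state $q$ to the end of its round. The expected remaining length is at most $L+1/p$. Hence $V_g(q)$ is continuous in $g$, and $|V_g(q)|\le L+1/p$.

Let $q^j$ be the first state of round $j$. The two possible answers consist of the same lotteries in different orders, and his actions during an answer are ignored. So all rounds without an idle stage have the same value $V_g(q^j)=V(g)$. An idle stage adds $\beta-g$, where $\beta=\max_{y}u_2([a^0],y)$. The sum

$$\sum_jV_g(q^j)=nV(g)+r(\beta-g)$$

is nonnegative at $g=0$ and nonpositive at $g=1$. Choose $g$ so that it vanishes. For $q$ in round $j$, put

$$h(q)=V_g(q)+\sum_{i=j+1}^{n-1}V_g(q^i).$$

The dynamic programming equations for $V_g$, together with $h(q^0)=0$, give $\min_y\Gamma(q,y)=0$. Since $n|V(g)|\le r$, we have $|h|\le L+1/p+2r\le K$. In particular, $0\le\Gamma\le3K$.

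Against $\alpha$ the terms in $h$ telescope in expectation. Thus, conditional on any history before stage $t$, summation by parts gives

$$\Big|\,\mathbb E\sum_{i\ge t}\omega_i\big(u_2(a_i,b_i)-g+\Gamma(q_i,y_i)\big)\Big|\le2K/T.\tag{2}$$

Now consider one round, conditional on the history at its beginning. The expected length of the question is at most $2/p+2$, and that of the stay at the gate is at most $1/p$. So the expected number of stages outside the offer and the punishment is at most $c_0$.

If he plays $[\bar b_i]$ throughout the offer, $F$ is binomial with mean $\eta N$. Then $\mathbb EJ\le\sqrt N/\gamma+3$, and the expected sum of $u_2-z_2$ over the round is at least $-\varepsilon'N$. A round lasts at least $N$ stages, so $g<z_2-\varepsilon'$ would make every $V_g(q^j)$ positive. Therefore

$$g\ge z_2-\varepsilon'.\tag{3}$$

For an arbitrary strategy, let $y^i$ be his lottery at the $i$th stage of the offer. Its total variation distance from $[\bar b_i]$ is $1-\eta-y^i(\bar b_i)$. Let $D$ be the sum of these distances. Then $\mathbb EF=\eta N+\mathbb ED$, so $\mathbb ED\le(\gamma/2)\mathbb EJ$. Summing over the round,

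$$\mathbb E\sum(u_2-z_2)\le c_0+\mathbb ED-\gamma\,\mathbb EJ\le c_0-\tfrac\gamma2\,\mathbb EJ,$$

$$\mathbb E\sum(u_1-z_1)\ge-c_0-\mathbb ED-\mathbb EJ\ge-c_0-2\,\mathbb EJ.$$

Since $\varepsilon'N\ge c_0$, the bounded quantity

$$f=(u_1-z_1)-\tfrac4\gamma(u_2-z_2)+\tfrac{5\varepsilon'}\gamma$$

has a nonnegative conditional expected sum over each round. Add this up over the rounds begun by stage $t$, and remove the part of the last round that follows stage $t$. That part has expected length at most $L+1/p$. Hence the expected sum of $f$ over the first $t$ stages is at least $-O(K)$, and summation by parts yields

$$\pi_1\ge z_1+\tfrac4\gamma(\pi_2-z_2)-\tfrac{5\varepsilon'}\gamma-O(K/T).$$

Now (1) follows from (2), (3), and $9\varepsilon'/\gamma\le\varepsilon/4$. ∎

### 3.2. *Proof of Theorem* A

(i) Let $R=K^6$ and $t_0=mKR$. Let $\alpha$ play against an arbitrary strategy. We show that after $t_0$ stages every rival automaton has been refuted or has the same continuation as $\alpha$.

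Let $\theta$ be an $m$-state automaton with behavior function $\lambda_\theta$. A state $s$ of $\theta$ *matches* $q\in Q$ if $\lambda_\theta(s\mathbf b)=\lambda(q\mathbf b)$ for all words of length at most $2L+2$. The *defect* $d$ of $\theta$ is the number of states of $\alpha$ that no state of $\theta$ matches.

*Few automata have a small defect.* For each matched $q$, choose a state $\psi(q)$ that matches it. By Lemma 1(i), $\psi$ is injective. So exactly $d$ states of $\theta$ lie outside its image; call them *extra*.

For a matched $q$ and $b\in B$, the state $\psi(q)b$ agrees with $qb$ on all short words. By Lemma 1(i), it is therefore either $\psi(qb)$ or an extra state. An extra state agrees on all short words with at most one state of $\alpha$, and a state of $\alpha$ has at most $2K|B|$ incoming transitions. Thus at most $2K|B|d$ transitions lead from the image of $\psi$ to extra states.

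Up to renaming, $\theta$ is determined by these exceptional transitions, the set of unmatched states, the actions and transitions of the extra states, and the initial state. For $d\ge1$ there are consequently at most

$$m^{O(Kd)}\le\exp(O(K^2d))$$

automata of defect $d$, up to renaming.

*A large defect is exposed quickly.* Fix $\theta$ with $d\ge1$. The unmatched states occupy at least $d/K$ rounds. Among these, select greedily at least $d/K^2$ rounds whose cyclic distances from one another exceed $3L+3$.

Whenever a selected round begins, a word of length at most $L$ leads $\alpha$ to an unmatched state. Wherever this word leads $\theta$, a further word of length at most $2L+2$ makes the two machines act differently. So $\theta$ is refuted within $3L+3$ stages with conditional probability at least $1/K$. These trials do not overlap in time. Hence $\theta$ remains consistent throughout $R+1$ laps with probability at most

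$$(1-1/K)^{Rd/K^2}\le\exp(-K^3d).$$

Summing over all automata with $d\ge1$, the probability that any of them survives these laps is at most $e^{-K^2}$. By Lemma 1(ii), the laps are over by stage $t_0$, except with probability $e^{-R}$.

*Defect zero.* If $d=0$, there are no extra states, and $\theta$ is $\alpha$ with a possibly different initial state. As long as the two runs have not merged, each block of $2L+2$ stages refutes $\theta$ with conditional probability at least $1/K$. So the probability that some initial state survives $t_0$ stages without merging is at most $m\exp(-t_0/K^2)$.

The three error probabilities add up to less than $1/m$. A certificate remains one as play continues, so (i) follows.

(ii) After a certifying history, a sequentially rational $\sigma$ is a best reply to $\alpha$. Player 2 can keep $\Gamma$ equal to zero, so by (2) his expected remaining weighted loss is at most $4K/T$. Bounding $\Gamma$ by $3K$ in the first $t_0$ stages and on uncertified histories, we obtain

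$$\mathbb E\sum_t\omega_t\Gamma(q_t,y_t)\le\frac{3Kt_0}T+\frac{3K}m+\frac{4K}T.$$

For $T\ge mK^9$ this is $O(1/K)$, and (1) completes the proof. ∎

### 3.3. *Proof of Theorem* B

Player 1 can choose $\alpha$, so $\pi_1\ge w_1-\varepsilon$.

For the other bounds we use the familiar halving argument (compare Neyman and Okada, 2000). Player 2 may predict the action chosen by the largest number of consistent automata, and play a stage best reply to it. A correct prediction yields at least $v_2$ in expectation. A wrong one at least halves the number of consistent automata, which is initially at most $m(|A|m^{|B|})^m$. So there are $O(m\log m)$ wrong predictions, and in equilibrium

$$\pi_2\ge v_2-O(m\log m/T).$$

For $c\ge2$ the error tends to zero as $m$ grows. Since $(\pi_1,\pi_2)$ lies in the compact set $C$, we also get $\pi_1\le w_1+\varepsilon$ for large $m$. ∎

### 3.4. *Proof of Theorem* C

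Let $\sigma^0$ be optimal, after every history with which some automaton is consistent, against the uniform distribution over the consistent automata. These beliefs are related by Bayes' rule, so $\sigma^0$ exists by dynamic programming.

(i) Let $\sigma$ play $y$ as long as all her actions from stage $m$ onward have been $a$, and follow $\sigma^0$ otherwise. At a history of the first kind, of length $t$, let him believe in the automaton that ignores his actions, reproduces her first $\min(t,m-1)$ actions, and then plays $a$ forever. It is consistent and needs at most $m$ states. Against it, $\sigma$ continues with $y$ forever, which is optimal. Thus $\sigma$ is sequentially rational.

This strategy plays $y$ in the first $m$ stages whatever she does, which gives the bound on her payoff. If the game ends by stage $m$, then $\sigma$ and the constant automaton $a$ form an equilibrium.

(ii) Let $\sigma$ play $b$ as long as he has always played $b$, and follow $\sigma^0$ otherwise. Take an automaton consistent with a history of the first kind, and replace all its transitions by its $b$-transitions. The new automaton is still consistent and ignores his actions, so playing $b$ forever is optimal against it. Thus $\sigma$ is sequentially rational, and it forms an equilibrium with the constant automaton $a$. ∎

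### 3.5. *Proof of Theorem* D

Put $\kappa=1-|A|p'>0$. For a random automaton $\theta$, let $s_t$ be its state at stage $t$. Let $\mathcal F_t$ be generated by $s_1,\dots,s_t$ and the actions before stage $t$.

Call $\theta$ *$\zeta$-faithful* if its states can be identified with $Q$ so that, for all $q$, $a$, and $b$:

- $|\lambda_\theta(q)(a)-\lambda(q)(a)|\le\zeta$;
- from $q$, on input $b$, it moves to a state other than $qb$ with probability at most $\zeta$, averaging over its own action.

These conditions concern *all* the states. A faithful machine has no state, however rarely visited, in which it could keep a separate plan. The next lemma shows that only faithful machines can imitate $\alpha$.

**LEMMA 3.** *Let $0<\zeta<1$, $\rho=\zeta/K^5$, and let $R\ge1$ be an integer. There is an event $E$, determined by the first $mKR$ action pairs, such that for every $\sigma$ and every $m$-state $\theta$ that is not $\zeta$-faithful, both $\Pr_\alpha(E^c)$ and $\Pr_\theta(E)$ are at most $O(mK)e^{-\rho^2R/2}$.*

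*Proof.* For $q\in Q$, let $\tau_k=\tau_k(q)$ be the first stage of lap $k$ at which $q_t$ is either $q$ or the gate of $q$'s round. Let $I_k(q,\mathbf b)$ be the indicator of the event that $q_{\tau_k}=q$ and that his actions from stage $\tau_k$ on begin with $\mathbf b$. The stopping times $\tau_k$ are at least $n-1>2L+3$ apart. So Azuma's inequality applies to variables determined within $2L+3$ stages of them.

Let $E$ be the event that $R+1$ laps end within $mKR$ stages, and that

$$\Big|\sum_{k\le R}I_k(q,\mathbf b)\big(\mathbf 1\{a_{\tau_k+|\mathbf b|}=a\}-\lambda(q\mathbf b)(a)\big)\Big|\le\rho R$$

for all $q$, $a$, and $\mathbf b$ with $|\mathbf b|\le2L+2$. Lemma 1(ii) and Azuma's inequality give the bound on $\Pr_\alpha(E^c)$.

Now let $\theta$ play. Below we apply Azuma's inequality to $O(mK)$ sequences, each specified in advance by $\theta$. It suffices to show that if $E$ occurs and none of these sequences deviates by more than $\rho R$, then $\theta$ is $\zeta$-faithful.

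First, replacing her actions by their conditional probabilities gives

$$\Big|\sum_{k\le R}I_k(q,\mathbf b)\big(\lambda(q\mathbf b)(a)-\lambda_\theta(s_{\tau_k+|\mathbf b|})(a)\big)\Big|\le2\rho R.\tag{4}$$

When $\lambda(q\mathbf b)=[a]$, every term in (4) is nonnegative, since $[a]$ maximizes the probability of $a$ over $X$.

Say that a state $s$ of $\theta$ *fits* $q$ if the following holds for every short word $\mathbf b$ such that $\lambda(q\mathbf b)$ is a vertex $[a]$: when $\theta$ is started at $s$ and fed $\mathbf b$, its next action is $a$ with probability greater than $p'+\kappa/2$. Note that $[a]$ itself gives $a$ probability $p'+\kappa$. No lottery in $X$ gives two actions more than $p'+\kappa/2$ each. By Lemma 1(i), therefore, *no state fits two states of $\alpha$*.

Fix $q$ and a word $\mathbf e$ of length zero or one. Call lap $k$ *bad* for $(q,\mathbf e)$ if $I_k(q,\mathbf e)=1$ and $s_{\tau_k+|\mathbf e|}$ does not fit $q\mathbf e$. Suppose that the short word $\mathbf b$ witnesses this failure, with $\lambda(q\mathbf{eb})=[a]$. Every path of states and actions of $\theta$ with input $\mathbf b$ has, in actual play, at least $p^{|\mathbf b|}$ times the probability it has when $\mathbf b$ is fed directly. So the $k$th term of (4), for the word $\mathbf{eb}$, has conditional expectation at least $\kappa/(2K)$ given $\mathcal F_{\tau_k+|\mathbf e|}$.

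By (4) and Azuma's inequality, these nonnegative conditional expectations add up to at most $3\rho R$. Hence each $\mathbf b$ is a witness in at most $6\rho RK/\kappa$ laps. There are at most $K$ short words, so

$$\text{at most }\rho RK^3\text{ of the first }R\text{ laps are bad for }(q,\mathbf e).\tag{5}$$

Given the past at the beginning of its round, $q$ is visited with probability at least $1/K$. By Azuma's inequality it is visited in at least $R/K-\rho R$ of the first $R$ laps. By (5), in at least $R/(2K)$ of these the state $s_{\tau_k}$ fits $q$.

Thus each of the $m$ states of $\alpha$ is fitted by some state of $\theta$. Since $\theta$ has only $m$ states and none fits two, fitting is a bijection. Use it to identify the states of $\theta$ with $Q$. For each $q$ we now have $s_{\tau_k}=q_{\tau_k}=q$ in at least $R/(2K)$ laps.

Applying (4) and (5) to the empty word gives

$$\frac R{2K}\,|\lambda_\theta(q)(a)-\lambda(q)(a)|\le2\rho R+\rho RK^3.$$

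Next let $\epsilon(q,b)$ be the probability that $\theta$ moves from $q$, on input $b$, to a state other than $qb$. A lap with $s_{\tau_k}=q_{\tau_k}=q$ is bad for $(q,b)$ with conditional probability at least $p\,\epsilon(q,b)$. By Azuma's inequality and (5),

$$\frac R{2K}\,p\,\epsilon(q,b)\le\rho R+\rho RK^3.$$

Both errors are therefore at most $\rho K^5=\zeta$. ∎

A faithful machine may still drift away from the run of $\alpha$ over a long horizon. The next lemma shows that Player 2 can keep track of it.

**LEMMA 4.** *For each integer $W\ge K$ there are estimates $\hat q_t\in Q$, $t>W$, depending only on the last $W$ action pairs, such that for every $\sigma$ and every $\zeta$-faithful $\theta$,*

$$\Pr{}_\theta(\hat q_t\ne s_t\mid\mathcal F_{t-W})\le(|A|+1)W\zeta+me^{-W/K^3}.$$

*Proof.* Choose a starting state from which $\alpha$, fed his last $W$ actions, gives the greatest likelihood to her last $W$ actions. Let $\hat q_t$ be the state in which that run ends.

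Let $q=s_{t-W}$. Over these $W$ stages, $\theta$ can be coupled with $\alpha$ started at $q$, so that states and actions coincide except with probability $(|A|+1)W\zeta$. We may thus assume that $\alpha$ is playing. An error then requires a starting state $q'$ whose run does not merge with that of $q$, and whose likelihood ratio against $q$ is at least one.

Consider the square root of this ratio. Its factor at each stage has conditional expectation at most one. At a stage at which the two runs play distinct vertices, whose total variation distance is $\kappa$, this expectation is at most $1-\kappa^2/2$.

Take a block of $2L+2$ stages that begins with the runs in distinct states, and let $\mathbf b$ be the word given by Lemma 1(i). Each of its letters is played with conditional probability at least $p$, independently of her simultaneous action. By backward induction along $\mathbf b$, the product of the factors in the block has conditional expectation at most

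$$1-p^{|\mathbf b|}\kappa^2/2\le1-K^{-2}.$$

There are at least $W/K$ such disjoint blocks if the runs do not merge. So the expectation of the square root, on the event of no merging, is at most $e^{-W/K^3}$. Apply Markov's inequality and sum over $q'$. ∎

We now prove (i). Put

$$M=K+\lceil\log(2/\mu)\rceil,\qquad W=M^5,\qquad\zeta=M^{-9},\qquad R=M^{30},\qquad t_0=mKR.$$

For a suitable $c$, the assumption on the horizon gives $T\ge mM^{33}$. The error probability in Lemma 3 is at most $e^{-M^2/4}$, and that in Lemma 4 is $O(M^{-4})$.

*Step 1: a bound on the remaining loss.* For $t>t_0$ let $\hat\Gamma_t=\Gamma(\hat q_t,y_t)$. It is determined by the history $H_t$ of action pairs before stage $t$. For a faithful machine and any strategy,

$$\mathbb E\big[u_2(a_i,b_i)+h(s_{i+1})-h(s_i)\mid\mathcal F_i\big]=g-\Gamma(s_i,y_i)+O(K\zeta).$$

Sum this over $i\ge t$ with the weights $\omega_i$. The terms in $h$ contribute $O(K/T)$. Then replace $\Gamma(s_i,y_i)$ by $\hat\Gamma_i$. This costs $O(KW/T)$ in the first $W$ stages, and $O(KM^{-4})$ afterwards, by Lemma 4. We obtain

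$$\Big|\,\mathbb E_\theta\Big[\sum_{i\ge t}\omega_i\big(u_2(a_i,b_i)-g+\hat\Gamma_i\big)\,\Big|\,\mathcal F_t\Big]\Big|=O(M^{-3}).\tag{6}$$

Let $\sigma$ be a best reply to a distribution as in the theorem. From now on $\Pr$ and $\mathbb E$ refer to that distribution and $\sigma$, so that $\Pr\ge\mu\Pr_\alpha$. Let $t^*$ be the first $t>t_0$ at which the posterior probability of an unfaithful machine, given $H_t$, exceeds $M^{-4}$.

The strategy $\sigma$ is optimal after every history of positive probability. For $t_0<t<t^*$, compare its continuation with the one that keeps $\hat\Gamma_i=0$. Equation (6) applies to both, and unfaithful machines contribute $O(KM^{-4})$. Hence, for some number $\chi=O(M^{-3})$,

$$\mathbb E\Big[\sum_{i\ge t}\omega_i\hat\Gamma_i\,\Big|\,H_t\Big]\le\chi\qquad\text{on }\{t_0<t<t^*\}.\tag{7}$$

*Step 2: passing from the mixture to $\alpha$.* Dividing (7) by $\mu$ would be too crude, so we use the moment argument of Khasminskii (1959). Put

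$$Z_i=\omega_i\hat\Gamma_i\,\mathbf 1\{t_0<i<t^*\},\qquad Z=\sum_iZ_i.$$

Each $Z_i$ is nonnegative and determined by $H_i$. By (7), $\mathbb E[\sum_{i\ge t}Z_i\mid H_t]\le\chi$ for every $t$. Conditioning successively, starting with the last factor,

$$\mathbb EZ^k\le k!\;\mathbb E\sum_{i_1\le\dots\le i_k}Z_{i_1}\cdots Z_{i_k}\le k!\,\chi^k.$$

Thus $\mathbb Ee^{Z/(2\chi)}\le2$, and so $\mathbb E_\alpha e^{Z/(2\chi)}\le2/\mu$. By Jensen's inequality,

$$\mathbb E_\alpha Z\le2\chi\log(2/\mu)=O(M^{-2}).$$

*Step 3: conclusion.* The event $E$ is determined by stage $t_0$. By the definition of $t^*$ and Lemma 3,

$$M^{-4}\Pr(E,\ t^*<\infty)\le\Pr(E,\ \text{the machine is unfaithful})\le e^{-M^2/4}.$$

Since $1/\mu\le e^M$, it follows that

$$\Pr{}_\alpha(t^*<\infty)\le(1+M^4e^M)e^{-M^2/4}=O(M^{-4}).$$

Applying Lemma 4 to $\alpha$ itself, we conclude that

$$\mathbb E_\alpha\sum_t\omega_t\Gamma(q_t,y_t)\le\frac{3Kt_0}T+\mathbb E_\alpha Z+O(KM^{-4})=O(1/M).$$

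Together with (1), this proves (i).

For (ii), the equilibrium distribution of machines gives $\alpha$ probability at least $\mu$. She can choose $\alpha$ herself, so (i) gives the lower bound. By the minimax theorem Player 2 can guarantee $v_2$. Conditional on no replacement, the payoff pair therefore lies in $C$ and gives him at least $v_2-\mu_0$. By compactness, it gives her at most $w_1+\varepsilon$ if $\mu_0$ is small enough. ∎

## 4. EXTENSIONS AND LIMITATIONS

The guarantee in Theorem A does not depend on relative patience. Let $\omega$ be her weights, and let him discount at $\delta_2$. After a certificate, the argument for (2), applied to his weights, gives

$$\mathbb E\sum_{i\ge t}\delta_2^{\,i-t}\,\Gamma(q_i,y_i)\le4K$$

at every stage $t$. His expected loss over any $k$ later consecutive stages is thus $O(K)(1+k(1-\delta_2))$. By (1) and summation by parts, she obtains $w_1-\varepsilon$ whenever her horizon is at least $m(\log m)^c$ and his is at least $(\log m)^c$. He may be arbitrarily more patient than she is.

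The certificate is not tied to blackmail either. In the deterministic model, the offer and punishment may be replaced by any fixed deterministic routine of bounded length. All lotteries of the machine are then vertices, and the proofs of Lemma 1 and Theorem A(i) apply as before. A known memory bound thus lets a player commit to repeating any such routine.

Our proofs do require that the opponent know the bound $m$, and that Player 1 be able to use all $m$ states. We have not treated uncertainty about the bound, or trembles that the trembling player does not observe. The exponent $c$ that we obtain is large and grows as $p$ decreases. The range $m<T<m(\log m)^c$ remains open, and we have shown near-tightness only for the deterministic model.
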